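# Entropy production in the nonlinear stochastic Amari neural model: a sharp threshold on the smoothness of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linearized, translation-invariant stochastic Amari model, the entropy production rate is a sum over Fourier modes that does not depend on the noise. We determine how far this result extends to the nonlinear model with logistic activation on a torus. The additive noise has spectrum $Te^{-A|k|^\theta}$. The Fourier coefficients of the synaptic kernel are square summable with a logarithmic weight and, at large $|k|$, bounded below in modulus by a power of $|k|$. We prove that the rate is finite if $\theta<2/3$ and infinite if $\theta>2/3$, for every $T>0$. At $\theta=2/3$ it is finite for small $T$ and infinite for large $T$. For $\theta>1$, forward and backward trajectories have mutually singular laws on every time interval. Under an explicit contraction condition on the coupling, the linear formula is the weak-noise limit of the true rate if and only if $\theta\le2/3$. We also treat a Gaussian kernel with Gaussian-correlated noise, for which the linear theory predicts equilibrium. There the rate is infinite exactly when the correlation length exceeds $\sqrt2$ times the synaptic range.

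## I. Neural field irreversibility beyond the linear approximation

Recordings of brain activity break time-reversal symmetry [1], and entropy production is the standard measure of this asymmetry. Computing it requires a model. On large scales a natural choice is the Amari equation with added noise [2,3]. With unit relaxation time, on the torus $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, it reads

$$
\partial_tu=b(u)+\xi,\qquad b(u)=-u+w*f(u),\qquad f(u)=\frac1{1+e^{\beta(u^*-u)}} . \tag{1}
$$

Here $w$ is the synaptic kernel, $\beta>0$ is the gain, and $\xi$ is Gaussian with $\langle\xi(x,t)\xi(x',t')\rangle=T\gamma(x-x')\delta(t-t')$.

Lucente, Gradenigo and Salasnich [4] linearized Eq. (1) around a stable homogeneous state $\bar u$. In terms of the Fourier coefficients $w_k$, they obtained the rate

$$
\sigma_{\rm lin}=-\sum_k\frac{(\operatorname{Im}\lambda_k)^2}{\operatorname{Re}\lambda_k},\qquad \lambda_k=-1+f'(\bar u)w_k . \tag{2}
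$$

Neither $T$ nor $\gamma$ appears in this formula. That is an attractive property, because the noise of a coarse-grained model is largely a modelling choice. One would therefore like to know that Eq. (2) describes the rate $\sigma$ of the nonlinear model, at least for weak noise. Our main result identifies how smooth the noise can be before this fails.

**Theorem 1.** *Let $\gamma_k=e^{-A|k|^\theta}$ with $A,\theta>0$. Let $w$ be real and satisfy*

$$
\sum_k|w_k|^2\log(e+|k|)<\infty,\qquad |w_k|\ge|k|^{-p}\ \text{ for some }p\text{ and all large }|k|. \tag{3}
$$

*(a) If $\theta<2/3$, then $0<\sigma<\infty$ for every $T>0$.*

*(b) If $\theta=2/3$, there are $0<T_1\le T_2<\infty$, depending only on $\beta,A,d$, such that $0<\sigma<\infty$ for $T<T_1$ and $\sigma=\infty$ for $T>T_2$.*

*(c) If $\theta>2/3$, then $\sigma=\infty$ for every $T>0$. If $\theta>1$, the laws of forward and backward trajectories are mutually singular on every time interval.*

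*(d) If also $\beta\max_k|w_k|<4$, then $\sigma_{\rm lin}<\infty$, and $\sigma\to\sigma_{\rm lin}$ as $T\to0$ if and only if $\theta\le2/3$.*

Condition (3) holds, for example, for the periodized exponential kernel $e^{-|x-x_0|/\ell}$ in any dimension. Parts (a)–(c) need neither symmetry nor smallness of the kernel.

The exponent has a heuristic explanation, which follows the picture of Frisch and Morf [5] that rare complex singularities control high-frequency spectra. A large gradient $D$ of the field has probability about $e^{-cD^2}$. It brings a pole of $f(u)$ to a distance of order $1/D$ from the real domain, and so produces Fourier coefficients of size $e^{-c|k|/D}$. The best compromise, $D\sim|k|^{1/3}$, gives a mean spectrum $e^{-c|k|^{2/3}}$. If the noise spectrum decays faster than this, the nonlinearity drives the small scales far more strongly than the noise does, and their motion reveals the direction of time.

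The paper is organized as follows. Section II recalls the definition of $\sigma$ and earlier results. Section III constructs the stationary state and decides when it is an equilibrium state. Section IV bounds $\sigma$ from below by the spectrum of the firing rate, and Sec. V shows that this spectrum cannot decay too fast. Section VI proves mutual singularity. Section VII proves the matching upper bound and the weak-noise limit. Section VIII contains the conclusions.

## II. Entropy production in finite and infinite dimensions

Let $P_t$ be the law of the stationary trajectory on $[0,t]$, and $\overline P_t$ the law of its time reversal. The mean of the Lebowitz–Spohn functional [6] is their relative entropy $\mathcal H$, and the entropy production rate is

$$
\sigma=\frac1t\,\mathcal H(P_t\,|\,\overline P_t)\in[0,\infty].
$$

For a stationary Markov process with continuous paths in a Polish space, this ratio does not depend on $t$ [7, Theorem 2.5]. We use two standard properties of relative entropy. It is jointly lower semicontinuous under weak convergence, and for $F\ge0$ it satisfies

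$$
\int F\,dP\le\mathcal H(P|Q)+\log\int e^F\,dQ. \tag{4}
$$

We also need one finite-dimensional result. Consider a diffusion with smooth, globally Lipschitz drift $b$, constant invertible noise covariance $T\Gamma$, and a stationary density $\pi$ with finite moments. For every smooth $\Phi$ whose gradient grows at most linearly,

$$
\sigma=\frac2T\Big\langle\big|\Gamma^{-1/2}\big(b-\tfrac T2\Gamma\nabla\log\pi\big)\big|^2\Big\rangle\le\frac2T\Big\langle\big|\Gamma^{-1/2}(b-\Gamma\nabla\Phi)\big|^2\Big\rangle. \tag{5}
$$

The equality is proved in [7, Theorem 4.1] and [8, Chapter 4]. The inequality holds because $\frac T2\Gamma\nabla\log\pi$ is the orthogonal projection of $b$, in this norm, on the closure of the fields $\Gamma\nabla\Phi$ [9, Sec. 3.1].

Several developments have followed [4]. For linear systems, Nagayama, Kolchinsky and Ito [10] separate the oscillatory and non-normal parts of the dissipation. For nonlinear equations in Hilbert space, Duan, Zhang and Zimmer [11] and Liu and Ge [12] prove versions of the equality in Eq. (5). For trace-class noise, both require the nonlinearity to be bounded in the Cameron–Martin norm of the noise. For Eq. (1) this means that the ratios

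$$
r_k=|w_k|^2/\gamma_k
$$

are bounded, as one sees by taking $f(u)=\frac12+\frac14\cos(k\cdot x)$. This condition fails throughout Theorem 1, including the regime where $\sigma$ is finite.

Infinite entropy production is also known to occur. In finite dimensions it arises from degenerate noise [7]. Reference [11] anticipates an infinite-dimensional singular regime but does not treat it. The closest result is that of Li, Zhao and Zhu [13], who bound $\sigma$ from below by the Cameron–Martin energy of the irreversible drift and give an example with injective covariance and $\sigma=\infty$. Their bound involves the logarithmic derivative of the stationary law, and their example is designed to have a Gaussian stationary law. For Eq. (1) the stationary law is in general unknown, and our lower bound uses no formula for it.

## III. Nonlinear stochastic Amari model: equilibrium properties

We give $\Omega$ total mass one, so that $(w*v)_k=w_kv_k$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\|X\|_p=\langle|X|^p\rangle^{1/p}$ for a random variable. Unless stated otherwise, constants $c,C$ may depend on the parameters of the model but not on $k$.

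Until Sec. VII we assume only that $w\in L^2(\Omega)$ is real, and that the numbers $\gamma_k=\gamma_{-k}$ are strictly positive and decay faster than every power. Since $0<f<1$ and $0<f'\le\beta/4$, Eq. (1) is well posed in $L^2(\Omega)$.

Write $g=f(u)$ for the firing rate. A stationary solution has the form

$$
u=z+y,\qquad z(t)=\int_{-\infty}^te^{s-t}\xi(s)\,ds,\qquad y(t)=\int_{-\infty}^te^{s-t}\,w*g(s)\,ds. \tag{6}
$$

The field $z$ is Gaussian and smooth in space, with $\langle|z_k|^2\rangle=T\gamma_k/2$. The feedback $y$ obeys the deterministic bounds

$$
|y_k|\le|w_k|,\qquad|y(x)|\le\|w\|,\qquad|y(x+h)-y(x)|\le\|w(\cdot+h)-w\|. \tag{7}
$$

We first need a decay of correlations that is uniform in $k$. It follows from the coupling method of Hairer, Mattingly and Scheutzow [14], and we include the argument for completeness. For ergodicity of neural fields, see also [15].

**Lemma 2.** *Equation (1) has a unique stationary law. In the stationary state, $|\langle g_k(t)\overline{g_k(0)}\rangle|\le Ce^{-ct}$ for all $k\ne0$ and $t\ge0$.*

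*Proof.* Let $\Pi$ project on the modes $|k|\le K$, with $K$ such that $\beta|w_k|\le2$ for all other modes. Take two initial conditions at distance $\ell$, with solutions $u$ and $u'$. Let $\tilde u$ start from the second one, with the same noise as $u$ and the additional drift $\Pi\,w*(f(u)-f(\tilde u))$. Then $\|u(t)-\tilde u(t)\|\le e^{-t/2}\ell$.

The additional drift is a shift of the noise with energy at most $C\ell^2$. By Girsanov's theorem and the Pinsker and Bretagnolle–Huber inequalities, the laws of $\tilde u(t)$ and $u'(t)$ are within total variation distance

$$
p(\ell)=\min\{C\ell,\ 1-\tfrac12e^{-C\ell^2}\}.
$$

We can thus couple $u(t)$ and $u'(t)$ so that their distance $\ell_t$ is at most $e^{-t/2}\ell$ outside an event of probability at most $p(\ell)$. Since $f$ is bounded, we always have $\ell_t\le e^{-t}\ell+Y$ with $\langle Y^2\rangle\le C$. Hölder's inequality gives

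$$
\langle\sqrt{\ell_t}\rangle\le e^{-t/4}\sqrt\ell+C_1p(\ell)^{3/4},
$$

with constants independent of $t$ and of the initial conditions.

Choose $\delta$ so small that $p(\ell)\le\ell/(4\delta)$ and $C_1p(\ell)^{3/4}\le\sqrt\ell/4$ for $\ell\le\delta$. Choose $R\ge\delta$ with $C_1\le\sqrt R/4$, and set $\alpha=1-p(R)$ and $\varepsilon=\alpha/(4C_1)$. Finally choose $t$ with $e^{-t/4}\le1/4$ and $e^{-t/2}R/\delta\le\alpha/2$. For the metric $\mathcal D(\ell)=\min(\ell/\delta,1)+\varepsilon\sqrt\ell$ we obtain

$$
\langle\mathcal D(\ell_t)\rangle\le\begin{cases}\mathcal D(\ell)/2,&\ell\le\delta,\\ 1-\alpha/4+\varepsilon\sqrt\ell/4,&\delta<\ell\le R,\\ 1+\varepsilon\sqrt\ell/2,&\ell>R.\end{cases}
$$

The dynamics over time $t$ is therefore a strict contraction in the Wasserstein distance of $\mathcal D$. This gives existence and uniqueness of the stationary law, and exponential decay of covariances for bounded Lipschitz observables. The observables $g_k$ are bounded and Lipschitz uniformly in $k$. By uniqueness the stationary law is translation invariant, so $\langle g_k\rangle=0$ for $k\ne0$. ∎

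Upper bounds on $\sigma$ will come from truncation. Set $w_k$ and $\gamma_k$ to zero for $|k|>N$. This defines a finite-dimensional diffusion, with stationary solution $u^N$ and rate $\sigma^N$.

By Eqs. (6) and (7), the laws of $u^N(0)$ are tight. By Gronwall's inequality, the truncated solutions converge to those of Eq. (1) whenever the initial data converge. Every limit point is therefore stationary for Eq. (1), and by uniqueness the stationary path laws converge to $P_t$. Lower semicontinuity and Eq. (5) give

$$
\sigma\le\liminf_{N\to\infty}\sigma^N,\qquad\sigma^N\le\frac2T\sum_{|k|\le N}\frac{\big\langle|b_k(u^N)-\gamma_k(\nabla\Phi)_k(u^N)|^2\big\rangle}{\gamma_k}. \tag{8}
$$

Let $S_k=\langle|g_k|^2\rangle$ be the spectrum of the firing rate, and $S_k^N$ that of the truncated model. The choice $\Phi=-\frac12\sum|u_k|^2/\gamma_k$ yields

$$
\sigma^N\le\frac2T\sum_{|k|\le N}r_kS^N_k\le\frac2T\sup_kr_k. \tag{9}
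$$

According to Eq. (2), the linearized model is in equilibrium for every even kernel. The nonlinear condition is much more restrictive. Its sufficiency is the gradient structure of Kuehn and Tölle [16], and its necessity is an instance of the familiar zero-curl criterion [8,17].

**Proposition 3.** *One has $\sigma=0$ if and only if $w=c\gamma$ for a real constant $c$.*

*Proof.* If $w=c\gamma$, use Eq. (8) with $\Phi=-\frac12\sum|u_k|^2/\gamma_k+c\int F(u)\,dx$, where $F'=f$.

Conversely, suppose $P_t=\overline P_t$. Use coordinates $u_j$ in the real Fourier basis and put $B_j=2b_j/(T\gamma_j)$. If $\psi$ is a smooth compactly supported function of finitely many coordinates, then

$$
\big\langle[\psi(u(t))+\psi(u(0))]\,[u_j(t)-u_j(0)]\big\rangle=0.
$$

Dividing by $t$ and letting $t\to0$ gives $\langle\partial_j\psi\rangle=-\langle B_j\psi\rangle$. By projection and cutoff, this identity also holds with $B_i\psi$ in place of $\psi$. Applying it twice,

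$$
\langle\partial_j\partial_i\psi\rangle=\langle(B_iB_j+\partial_iB_j)\psi\rangle .
$$

Hence $\partial_iB_j=\partial_jB_i$ almost surely. In the complex Fourier basis, with $m=f'(u)$, this reads

$$
\big(w_k/\gamma_k-\overline{w_l}/\gamma_l\big)\,m_{k-l}=0.
$$

Since $m_0>0$, every $w_k$ is real. It remains to show that $m_{e_i}\ne0$ with positive probability for each lattice unit vector $e_i$.

With positive probability, $z$ is uniformly within $1$ of $D(\cos x_i-\frac12)$. On this event, Eq. (7) shows that $m\ge c$ on a set of measure $c/D$ near $\cos x_i=\frac12$, and that $m\le Ce^{-\beta D/4}$ where $\cos x_i\le\frac14$. Thus $\int m\cos x_i\,dx>0$ for large $D$. ∎

## IV. Entropy production from the firing-rate spectrum: a lower bound

We now show that a finite rate forces the firing rate to be smooth whenever $r_k$ grows. The starting point is a comparison of forward and backward martingales, in the spirit of Lyons and Zheng [18].

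For a trajectory on $[0,t]$, define

$$
M(s)=u(s)-u(0)-\int_0^sb(u),\qquad\widetilde M(s)=u(0)-u(s)-\int_0^sb(u). \tag{10}
$$

Under $P_t$, the process $M$ is the integrated noise. If $M'$ denotes the functional $M$ of the reversed trajectory, then $\widetilde M(s)=M'(t)-M'(t-s)$. Thus, under $\overline P_t$, it is $\widetilde M$ that has the law of the integrated noise.

**Proposition 4.** *There is $c>0$ such that, for all $k\ne0$,*

$$
1+\sigma\ \ge\ c\,\frac{|w_k|^2}{\gamma_k}\,S_k^2. \tag{11}
$$

*Proof.* Since $S_k\le1$, we may assume that $q=(1+\sigma)/r_k\le1$. Let $0<h\le1$. Under $\overline P_1$, the variable $|\widetilde M_k(h)|^2/(T\gamma_kh)$ is exponential with mean one. Applying Eq. (4) to half of this variable gives, under $P_1$,

$$
\langle|\widetilde M_k(h)|^2\rangle\le2T\gamma_kh\,(\sigma+\log2).
$$

Also $\langle|M_k(h)|^2\rangle=T\gamma_kh$. Adding and subtracting the two identities in Eq. (10),

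$$
\|u_k(h)-u_k(0)\|_2+\Big\|\int_0^hb_k\Big\|_2\le C|w_k|\sqrt{qh}.
$$

By stationarity and the triangle inequality, $\|u_k(t)-u_k(0)\|_2\le C|w_k|\sqrt q\,(1+t)$ for all $t\ge0$.

Now average the identity $w_kg_k=b_k+u_k$ over $[0,h]$ and over $[t,t+h]$, and subtract. Since $f$ is Lipschitz, $\|g_k(s)-g_k(0)\|_2\le C\sqrt s$ for $s\le1$. Therefore

$$
\|g_k(t)-g_k(0)\|_2\le C\sqrt h+C\sqrt q\,\big(h^{-1/2}+1+t\big).
$$

For $h=q^{1/2}$ and $t=q^{-1/4}$, the right side is at most $Cq^{1/4}$. By Lemma 2, the square of the left side is at least $2S_k-Ce^{-ct}$. Moreover $e^{-ct}\le Ct^{-2}=Cq^{1/2}$. Hence $S_k\le Cq^{1/2}$, which is Eq. (11). ∎

## V. Complex singularities and the exponent 2/3

To use Eq. (11) we need a lower bound on $S_k$. The heuristic of Sec. I does not provide one, because $u$ need not be analytic and the feedback could cancel the effect of a pole. We work instead with the identity $\partial g=\beta(\partial u)\,g(1-g)$, which Fourier truncations satisfy approximately. The next lemma is a version of Landau's theorem that tolerates this error.

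**Lemma 5.** *There is an absolute constant $C_L$ with the following property. If $U,G$ are holomorphic in the disc $|\zeta|<\rho$ and $|G'-U'G(1-G)|\le1/\rho$ there, then*

$$
\frac{|G'(0)|}{1+|G(0)|^2}\le\frac{C_L}\rho .
$$

*Proof.* By scaling, take $\rho=1$. Suppose that the left side tends to infinity along a sequence $(U_n,G_n)$. By Marty's criterion, the family $(G_n)$ is not normal. Zalcman's lemma [19] then gives a subsequence, points $\zeta_n$ in a compact subset of the disc, and scales $\epsilon_n\to0$, such that $h_n(\zeta)=G_n(\zeta_n+\epsilon_n\zeta)$ converges locally uniformly to a nonconstant entire function $h$.

With $\widehat U_n(\zeta)=U_n(\zeta_n+\epsilon_n\zeta)$, the hypothesis becomes $|h_n'-\widehat U_n'h_n(1-h_n)|\le\epsilon_n$. By Picard's theorem, $h(1-h)$ has a zero. On a small circle around this zero, $\widehat U_n'$ converges uniformly to $h'/[h(1-h)]$. The integral of $\widehat U_n'$ around the circle vanishes. The integral of the limit is $\pm2\pi i$ times the multiplicity of the zero, a contradiction. ∎

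Let $V=\langle(\partial_1z)^2\rangle=\frac T2\sum_kk_1^2\gamma_k$ be the variance of the slope of the Gaussian field.

**Proposition 6.** *There is an absolute constant $C_0$ such that, if $S_k+\gamma_k=O(e^{-B|k|^{2/3}})$ with $B>0$, then $\beta^2VB^3\le C_0$.*

*Proof.* We compare two estimates for the probability of a steep front in $g$.

*Upper estimate.* By Eq. (6), $\|u_k\|_2\le\|z_k\|_2+|w_k|\sqrt{S_k}$. Hence $u$ and $g$ are almost surely smooth. For large $N$, put

$$
L=\frac{BN^{2/3}}{12},\qquad e_N=\sum_{|k|>N}(1+|k|)(|u_k|+|g_k|).
$$

Then $\langle e_N\rangle\le Ce^{-4L}$ and $\langle\sup|\partial_1u|\rangle\le C$. Outside an event of probability at most $Ce^{-L}$, we thus have $e_N\le e^{-2L}$ and $\sup|\partial_1u|\le e^L$.

Assume these two inequalities. Let $U,G$ be the Fourier truncations of $u,g$ to $|k|\le N$, and set

$$
E=\partial_1G-\beta(\partial_1U)\,G(1-G).
$$

The same expression vanishes for $u,g$, so $|E|\le Ce^{-L}$ on $\Omega$. For fixed real $x_2,\dots,x_d$, the function $E$ is a trigonometric polynomial of degree at most $3N$ in $x_1$. Consequently $|E|\le Ce^{-L+3N|\operatorname{Im}x_1|}$ for complex $x_1$.

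In the strip of half-width $\rho=L/(3N)=B/(36N^{1/3})$, this gives $|E|\le C\le1/\rho$ for large $N$. Apply Lemma 5 to $(\beta U,G)$ at each real point, where $|G|\le2$. We get $\sup|\partial_1g|\le5C_L/\rho+e_N\le6C_L/\rho$. Therefore

$$
\operatorname{Prob}\Big(\sup|\partial_1g|>\frac{216\,C_LN^{1/3}}B\Big)\le Ce^{-BN^{2/3}/12}. \tag{12}
$$

*Lower estimate.* Let $X$ be the value of $\partial_1z$ at the origin. Gaussian regression gives $z=Xh+z^\perp$, where $z^\perp$ is independent of $X$, and $h$ is a fixed smooth function with $h(0)=0$ and $\partial_1h(0)=1$. Choose a segment $I$ of the $x_1$ axis, centred at the origin, on which $\partial_1h\ge1/2$. Choose $C_2$ so that $\|z^\perp\|_{C^1}\le C_2$ with probability at least $1/2$.

For large $D$, the event $\{X\ge D,\ \|z^\perp\|_{C^1}\le C_2\}$ has probability at least $e^{-D^2/V}$. On this event $\partial_1z\ge D/3$ along $I$. Since $y$ is bounded, $u$ takes the value $u^*$ in the middle half of $I$.

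Over the following distance $6/(\beta D)$, the field $z$ increases by at least $2/\beta$. By Eq. (7), $y$ changes by at most $1/\beta$ if $D$ is large. So $g$ increases from $1/2$ to at least $1/(1+e^{-1})>7/10$, and

$$
\operatorname{Prob}\big(\sup|\partial_1g|>\beta D/30\big)\ge e^{-D^2/V}. \tag{13}
$$

Take $D=6480\,C_LN^{1/3}/(\beta B)$, so that Eqs. (12) and (13) concern the same event. Letting $N\to\infty$ proves the claim with $C_0=12(6480\,C_L)^2$. ∎

Together, the last two propositions give our central lower bound.

**Theorem 7.** *Under the assumptions of Sec. III, let $A_*=\liminf_{|k|\to\infty}|k|^{-2/3}\log r_k$. If $\beta^2VA_*^3>8C_0$, and in particular if $A_*=+\infty$, then $\sigma=\infty$.*

*Proof.* Choose $A'<A_*$ with $\beta^2VA'^3>8C_0$. Then $\gamma_k=|w_k|^2/r_k=O(e^{-A'|k|^{2/3}})$. If $\sigma$ were finite, Eq. (11) would give $S_k=O(e^{-A'|k|^{2/3}/2})$. This contradicts Proposition 6 with $B=A'/2$. ∎

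## VI. Forward and backward trajectories: mutual singularity

The proof of Theorem 7 relies on rare fronts. For still smoother noise, almost every trajectory determines the direction of time, however short the trajectory is. The reason is that a trajectory compatible with both directions would have to keep the poles of its firing rate fixed, while the noise moves them.

**Theorem 8.** *Under the assumptions of Sec. III, suppose that $|k|^{-1}\log r_k\to+\infty$. Then $P_t$ and $\overline P_t$ are mutually singular for every $t>0$ and $T>0$.*

*Proof.* Call a sequence *negligible* if it is $O(e^{-R|k|})$ for every $R$. The negligible sequences are exactly the Fourier coefficients of periodic entire functions on $\mathbb C^d$. By assumption, $\gamma_k$ and $1/r_k$ (for large $|k|$) are negligible. In this proof, constants may depend on the trajectory.

The following properties hold $P_t$-almost surely.

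1. For $k\neq 0$, $\sup_{s\le t}|M_k(s)|\le C|k|\sqrt{\gamma_k}$.
2. The map $s\mapsto u(s)\in L^2(\Omega)$ is nonconstant and Hölder continuous with exponent $1/3$.
3. The field $u(0)$ is not constant in space.
4. There is no $\zeta\in\mathbb C^d$ for which $s\mapsto M(\zeta,s)$ is Lipschitz on $[0,t]$.

Properties 1 and 2 follow from standard Brownian estimates and the Borel–Cantelli lemma. Property 3 holds because the mode $u_{e_1}$ has a density, by Girsanov's theorem.

For property 4, let $Q^n_{kl}$ be the discrete covariation of $M_k$ and $\overline{M_l}$ over $2^n$ equal time steps. Then

$$
\langle|Q^n_{kl}-\delta_{kl}\,tT\gamma_k|\rangle\le C2^{-n/2}\sqrt{\gamma_k\gamma_l}.
$$

This bound is summable in $n,k,l$ against $e^{R(|k|+|l|)}$ for every $R$. So almost surely, for all $\zeta$ at once, $M(\zeta,\cdot)$ has quadratic variation $tT\sum_k\gamma_k|e^{ik\cdot\zeta}|^2>0$.

Under $\overline P_t$, the process $\widetilde M$ almost surely satisfies the bound in property 1. It suffices to show that no trajectory satisfies both this bound and properties 1–4. Suppose that one does.

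*The increments are entire.* By Eq. (10), both $|u_k(s)-u_k(0)|$ and $|\int_0^sb_k|$ are at most $C|k|\sqrt{\gamma_k}$. For large $|k|$, put $\varphi_k(s)=g_k(s)-u_k(0)/w_k$. Since

$$
b_k=w_k\varphi_k(s)-\big(u_k(s)-u_k(0)\big),
$$

we have $|\int_0^s\varphi_k|\le\epsilon_k:=C|k|r_k^{-1/2}$. The functions $\varphi_k$ are Hölder continuous with exponent $1/3$, uniformly in $k$. Averaging over a window of length $\epsilon_k^{3/4}$ gives $\sup_s|\varphi_k(s)|\le C\epsilon_k^{1/4}$, which is negligible. Thus

$$
\delta_s=u(s)-u(0),\qquad\Delta_s=g(s)-g(0),\qquad b(u(s))
$$

extend to entire functions that depend continuously on $s$.

*The firing rate is meromorphic.* Put $E_s=e^{\beta\delta_s}-1$ and $G=g(0)$. The logistic form of $f$ gives

$$
\Delta_s=E_s\,G\,(1-G-\Delta_s). \tag{14}
$$

Choose $s_1,s_2$ such that $u(0),u(s_1),u(s_2)$ are distinct. Combining Eq. (14) at these two times,

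$$
E_{s_1}E_{s_2}(\Delta_{s_2}-\Delta_{s_1})\,G=\Delta_{s_1}E_{s_2}-\Delta_{s_2}E_{s_1}.
$$

The coefficient of $G$ is entire and not identically zero. So $G$ extends meromorphically to $\mathbb C^d$, and Eq. (14) continues to hold there.

*The firing rate has no poles.* Suppose that $|G|\to\infty$ along a sequence converging to $\zeta$. Dividing Eq. (14) by $G^2$ and passing to the limit gives $E_s(\zeta)=0$ for every $s$. By continuity in $s$, it follows that $\delta_s(\zeta)=0$ for every $s$. Then $M(\zeta,s)=-\int_0^sb(u)(\zeta)$ is Lipschitz, contrary to property 4. Hence $G$ is locally bounded, and it is entire by Riemann's extension theorem.

Now $u(0)=w*G-b(u(0))$ is entire as well. The identity $G\,(1+e^{\beta(u^*-u(0))})=1$ shows that $G$ omits the values $0$ and $1$. By Picard's theorem $G$ is constant, contrary to property 3. ∎

These results settle the case in which both the kernel and the noise correlation are Gaussian functions. The kernel is then even, so Eq. (2) gives zero whenever the homogeneous state is stable.

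**Corollary 9.** *Let $w_k=Je^{-\ell_w^2|k|^2/2}$ with $J\ne0$, and $\gamma_k=e^{-\ell_\gamma^2|k|^2/2}$, where $\ell_w,\ell_\gamma>0$. For every $T>0$:*

- *if $\ell_\gamma=\ell_w$, then $\sigma=0$;*
- *if $\ell_\gamma\le\sqrt2\,\ell_w$ and $\ell_\gamma\ne\ell_w$, then $0<\sigma\le2J^2/T$;*
- *if $\ell_\gamma>\sqrt2\,\ell_w$, then $\sigma=\infty$, and $P_t,\overline P_t$ are mutually singular for every $t>0$.*

*Proof.* Here $r_k=J^2e^{(\ell_\gamma^2/2-\ell_w^2)|k|^2}$. Apply Proposition 3, Eqs. (8) and (9), and Theorem 8. ∎

## VII. Entropy production below the threshold: recovering the explicit formula

It remains to show that the exponent $2/3$ cannot be lowered. In this section $\gamma_k=e^{-A|k|^\theta}$ with $0<\theta\le2/3$, and $w$ satisfies the summability condition in Eq. (3). We set

$$
a_k=\sqrt{\gamma_k\log(e+|k|)},\qquad\nu=\frac\theta{1-\theta}\le2 .
$$

In view of Eq. (9), our goal is the bound $S_k\le Ca_k^2$. All the estimates below also hold for the truncated models, with constants independent of $N$.

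The first step is deterministic. It splits low and high frequencies, as is usual for composition operators in spaces with subexponential weights [20]. We write $\tau_x$ for translation by $x$ in space.

**Lemma 10.** *Let $H$ be holomorphic, with $|H|\le1$, on the tube $\{v\in C(\Omega\times[-m,0];\mathbb C):\sup|\operatorname{Im}v|<1/\beta\}$. Let $v$ be real, with $\sup_t|v_j(t)|\le Ra_j$ for all $j\ne0$. Then $h(x)=H(\tau_xv)$ satisfies*

$$
|h_k|\le C_*R\,e^{C_*R^\nu}a_k\qquad(k\ne0),
$$

*where $C_*$ depends only on $\beta,A,\theta,d$.*

*Proof.* For $|j|\le|l|$, concavity gives $|j+l|^\theta\le|l|^\theta+\theta|j|^\theta$. Also $\log(e+|l|)\le2\log(e+|j+l|)\log(e+|j|)$. Hence

$$
a_ja_l\le\sqrt2\,a_{j+l}\,\gamma_j^{(1-\theta)/2}\log(e+|j|).
$$

Let $a^K$ be the restriction of the sequence $a$ to $|j|\ge K$. Summing the last inequality gives

$$
a*a\le C_aa,\qquad a^K*a^K\le\varepsilon_Ka,
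$$

where $\varepsilon_K$ decays faster than every power of $K$.

Put $\Lambda=2e\beta R$. Let $K\ge1$ be the least integer with $\Lambda\sum_ja^K_j\le\frac12$ and $\Lambda^2\varepsilon_KC_a\le\frac12$. There is $R_0>0$ such that $K=1$ for $R\le R_0$, and $K\le CR$ for $R>R_0$. Grouping the convolution factors in pairs and summing the geometric series,

$$
\sum_{n\ge1}\Lambda^n(a^K)^{*n}\le(2\Lambda+2\Lambda^2\varepsilon_K)\,a\le CR\,a. \tag{15}
$$

Split $v=v^<+v^>$ into the modes $|j|<K$ and $|j|\ge K$. At any point of the tube with $\sup|\operatorname{Im}v|\le1/(2\beta)$, Cauchy's estimate and polarization bound the multilinear form $D^nH/n!$ by $(2e\beta)^n$. Expanding $H$ around $\tau_xv^<$ therefore gives

$$
h(x)=\sum_{n\ge0}\ \sum_{j_1,\dots,j_n}e^{i(j_1+\dots+j_n)\cdot x}F_{j_1\dots j_n}(x),\qquad|F_{j_1\dots j_n}|\le\Lambda^na^K_{j_1}\cdots a^K_{j_n}. \tag{16}
$$

Here $F_{j_1\dots j_n}(x)$ is $D^nH(\tau_xv^<)/n!$ evaluated on the modes $j_1,\dots,j_n$ of $v^>$. The series converges absolutely by the choice of $K$.

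If $R\le R_0$, then $v^<$ and the functions $F$ do not depend on $x$. Equation (15) then gives $|h_k|\le CRa_k$ for $k\ne0$.

If $R>R_0$, take $\rho=c/R$ with $c$ so small that $\rho K\le1$ and $2\rho R\sum_j|j|a_j\le1/(2\beta)$. Then $|\operatorname{Im}\tau_xv^<|\le1/(2\beta)$ for complex $x$ with $|\operatorname{Im}x|\le\rho$. The functions $F$ are holomorphic in this region and obey the bound in Eq. (16) there. Their $l$-th Fourier coefficients thus gain a factor $e^{-\rho|l|}$.

Maximizing $\frac A2|l|^\theta-\rho|l|$ shows that $e^{-\rho|l|}\le e^{CR^\nu}a_l$. Equations (15) and (16) now give $|h_k|\le e^{CR^\nu}(1+CR)a_k$, which proves the claim because $R>R_0$. ∎

**Proposition 11.** *If $\theta<2/3$, then $S_k\le Ca_k^2$ and $\sigma<\infty$ for every $T>0$. If $\theta=2/3$, the same holds for $T<T_1(\beta,A,d)$.*

*Proof.* Write $w=w^\flat+w^\sharp$, where $w^\flat$ is a Fourier truncation and $\|w^\sharp\|\le1/(4\beta)$. We treat the low-frequency feedback as part of the input:

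$$
v(t)=z(t)+\int_{-\infty}^te^{s-t}w^\flat*g(s)\,ds,\qquad u(t)=v(t)+\int_{-\infty}^te^{s-t}w^\sharp*f(u(s))\,ds .
$$

For an integer $m\ge0$ and an arbitrary complex input $v$ in the tube of Lemma 10, consider the equation

$$
U_m(t)=v(t)+\int_{-m}^te^{s-t}w^\sharp*f(U_m(s))\,ds,\qquad-m\le t\le0.
$$

In the strip $|\operatorname{Im}\zeta|\le\pi/(2\beta)$ we have $|f|\le1$ and $|f'|\le\beta$. The right side is thus a contraction with constant $1/4$ on the ball $\sup|U_m-v|\le1/(4\beta)$, whose elements take values in this strip. Its fixed point is holomorphic in $v$ and commutes with translations.

Gronwall's inequality gives $\sup_x|U_m(x,0)-U_{m'}(x,0)|\le e^{-3m/4}/(4\beta)$ for $m'>m$. For the actual input, the same bound holds with $u$ in place of $U_{m'}$.

Set $H_0(v)=f(U_0(0,0))$ and $H_m(v)=f(U_m(0,0))-f(U_{m-1}(0,0))$. Then $|H_m|\le e^{-3m/4}$ on the tube, and $g(x,0)=\sum_mH_m(\tau_xv)$. By Lemma 10, for $k\neq0$,

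$$
|g_k(0)|\le C_*a_k\sum_{m\ge0}e^{-3m/4}R_me^{C_*R_m^\nu},\qquad R_m=\sup_{j\ne0}\ \sup_{-m\le t\le0}\frac{|v_j(t)|}{a_j}. \tag{17}
$$

We have $R_m\le\sqrt T\,Z_m+Y_m$, where $Z_m$ and $Y_m$ are the corresponding suprema for $z/\sqrt T$ and $v-z$. Since $w^\flat$ has finitely many modes, $Y_m$ is bounded by a deterministic constant.

The processes $z_j/\sqrt{T\gamma_j}$ are identically distributed Ornstein–Uhlenbeck processes, and their suprema over a unit time interval have Gaussian tails. Because of the logarithm in $a_j$, a union bound over $j$ and over unit intervals gives

$$
\langle e^{c_dZ_m^2}\rangle\le C(m+1), \tag{18}
$$

where $c_d>0$ depends only on $d$.

If $\nu<2$, then $R_m^2e^{2C_*R_m^\nu}\le Ce^{c_dZ_m^2}$ for any fixed $T$. If $\nu=2$, the same inequality holds for $T<T_1:=c_d/(6C_*)$. In both cases Eqs. (17) and (18) give $S_k\le Ca_k^2$, and likewise for $S_k^N$. By Eqs. (8) and (9),

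$$
\sigma\le C\sum_k|w_k|^2\log(e+|k|)<\infty. \qquad∎
$$

We can now identify the weak-noise limit.

**Proposition 12.** *Under the assumptions of this section, if $\kappa=1-\frac\beta4\max_k|w_k|>0$, then $\sigma\to\sigma_{\rm lin}<\infty$ as $T\to0$.*

*Proof.* In this proof $T$ is small and the constants do not depend on it. There is a unique solution of $\bar u=w_0f(\bar u)$. We have $\operatorname{Re}\lambda_k\le-\kappa$ and $|\operatorname{Im}\lambda_k|\le\frac\beta4|w_k|$, so $\sigma_{\rm lin}<\infty$.

Put $\eta=u-\bar u$. The inequality $\frac d{dt}\|y-\bar u\|\le-\kappa\|y-\bar u\|+\|z\|$ shows that every moment of $\|\eta\|/\sqrt T$ is bounded. For $j\ne0$ we have $|g_j|\le\frac\beta4\|\eta\|$, and hence

$$
Y_m\le C\int_{-\infty}^0\min(1,e^{s+m})\,\|\eta(s)\|\,ds.
$$

It follows that $\|R_m\|_4\le C(m+1)\sqrt T$. By Eq. (18), $\|e^{C_*R_m^\nu}\|_4\le C(m+1)$. Hölder's inequality in Eq. (17), followed by Eq. (6), yields

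$$
\|g_k\|_2+\|\eta_k\|_2\le C\sqrt T\,a_k\qquad(k\ne0). \tag{19}
$$

Let $n=f(u)-f(\bar u)-f'(\bar u)\eta$, so that $b_k=\lambda_k\eta_k+w_kn_k$ and $|n_k|\le C\|\eta\|^2$. If $\eta^{\rm lin}$ is the stationary solution of the linearized equation with the same noise, then

$$
\eta_k(t)-\eta_k^{\rm lin}(t)=w_k\int_{-\infty}^te^{\lambda_k(t-s)}n_k(s)\,ds. \tag{20}
$$

This difference is of order $T$. So $\eta/\sqrt T$ converges in law in $C([0,1];L^2(\Omega))$ to the linear process with unit noise amplitude. That process has independent pairs of modes $\pm k$, and its rate is given by Eq. (2). Relative entropy is unchanged by the rescaling, so lower semicontinuity gives $\liminf_{T\to0}\sigma\ge\sigma_{\rm lin}$.

For the opposite inequality, use Eq. (8) with $\Phi=\frac12\sum\operatorname{Re}\lambda_k\,|\eta_k|^2/\gamma_k$. With averages taken in the truncated model,

$$
\sigma^N\le\sum_{|k|\le N}\frac2{T\gamma_k}\big\langle|i\operatorname{Im}\lambda_k\,\eta_k+w_kn_k|^2\big\rangle .
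$$

We have $\|n_k\|_2=O(T)$ and $\langle|\eta_k^{\rm lin}|^2\rangle=T\gamma_k/(2|\operatorname{Re}\lambda_k|)$. By Eq. (20), the $k$-th term therefore tends to $(\operatorname{Im}\lambda_k)^2/|\operatorname{Re}\lambda_k|$, uniformly in $N\ge|k|$. By Eq. (19), for $k\ne0$ it is at most $C|w_k|^2\log(e+|k|)$, which is summable. Dominated convergence gives $\limsup_{T\to0}\sigma\le\sigma_{\rm lin}$. ∎

*Proof of Theorem 1.* Under condition (3), $\log r_k=A|k|^\theta+O(\log|k|)$. The kernel is not proportional to $\gamma$, so $\sigma>0$ by Proposition 3. Finiteness in (a) and (b) is Proposition 11.

Theorem 7 gives $\sigma=\infty$ for $\theta>2/3$. It also gives $\sigma=\infty$ for $\theta=2/3$ when

$$
T>T_2:=\frac{16\,C_0}{\beta^2A^3\sum_kk_1^2\gamma_k}.
$$

Mutual singularity for $\theta>1$ is Theorem 8. Part (d) follows from (c) and Proposition 12, since $\sigma_{\rm lin}$ does not depend on the noise. ∎

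## VIII. Conclusions

Within the family of stretched-exponential noises, and for contractive kernels satisfying Eq. (3), the formula of [4] is the weak-noise limit of the nonlinear Amari model exactly when $\theta\le2/3$. Beyond this exponent the true rate is infinite at every positive noise amplitude, so no finite correction in $T$ can repair the formula. This happens even though every mode is forced and the field stays within $O(\sqrt T)$ of a globally attracting homogeneous state.

The divergence comes from small spatial scales. Each spectral truncation has a finite rate, but by Eq. (8) these rates tend to infinity with the resolution whenever $\sigma=\infty$. In that regime a numerical value of the entropy production depends on the cutoff. Corollary 9 shows that this already occurs for Gaussian connectivity with Gaussian noise correlations.

Our results are restricted to additive noise, translational invariance on a torus, and the logistic activation. The proofs use the poles of this function, and other sigmoids may have other thresholds. At $\theta=2/3$ we have not shown that a single critical amplitude separates the two regimes. For $2/3<\theta\le1$ we have proved that the rate is infinite, but have not decided whether the forward and backward laws are singular.

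## References

[1] C. W. Lynn, E. J. Cornblath, L. Papadopoulos, M. A. Bertolero and D. S. Bassett, Broken detailed balance and entropy production in the human brain, Proc. Natl. Acad. Sci. USA **118**, e2109889118 (2021).

[2] S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, Biol. Cybern. **27**, 77 (1977).

[3] P. C. Bressloff, Spatiotemporal dynamics of continuum neural fields, J. Phys. A **45**, 033001 (2012).

[4] D. Lucente, G. Gradenigo and L. Salasnich, Entropy production and irreversibility in the linearized stochastic Amari neural model, arXiv:2510.16422.

[5] U. Frisch and R. Morf, Intermittency in nonlinear dynamics and singularities at complex times, Phys. Rev. A **23**, 2673 (1981).

[6] J. L. Lebowitz and H. Spohn, A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics, J. Stat. Phys. **95**, 333 (1999).

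[7] L. Da Costa and G. A. Pavliotis, The entropy production of stationary diffusions, arXiv:2212.05125.

[8] D.-Q. Jiang, M. Qian and M.-P. Qian, *Mathematical Theory of Nonequilibrium Steady States* (Springer, 2004).

[9] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (American Mathematical Society, 2015).

[10] R. Nagayama, A. Kolchinsky and S. Ito, Oscillatory-nonnormal decomposition of dissipation in Ornstein–Uhlenbeck processes, arXiv:2606.07263.

[11] J. Duan, A. Zhang and J. Zimmer, Entropy production and reversibility criteria for stochastic evolution equations, arXiv:2608.11059.

[12] Z. Liu and H. Ge, Nonequilibrium thermodynamics of semilinear stochastic partial differential equations, arXiv:2610.38166.

[13] Z. Li, Y. Zhao and A. Zhu, Entropy production for stationary diffusions on Hilbert spaces, arXiv:2610.08614.

[14] M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Relat. Fields **149**, 223 (2011).

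[15] A.-M. Otsetova and J. M. Tölle, Ergodicity for stochastic neural field equations, arXiv:2505.14012.

[16] C. Kuehn and J. M. Tölle, A gradient flow formulation for the stochastic Amari neural field model, arXiv:1807.02575.

[17] J. O'Byrne and M. E. Cates, Geometric theory of (extended) time-reversal symmetries in stochastic processes, Part II: field theory, arXiv:2411.19299.

[18] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque **157–158**, 249 (1988).

[19] L. Zalcman, A heuristic principle in complex function theory, Amer. Math. Monthly **82**, 813 (1975).

[20] G. Bourdaud, M. Reissig and W. Sickel, Hyperbolic equations, function spaces with exponential weights and Nemytskij operators, Ann. Mat. Pura Appl. **182**, 409 (2003).
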